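\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem*{rem}{Remark}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sm}{\text{small}}

\begin{document}

\title{Formulae in radicals and integer parts, with algebraic constants, give the sharp reliability bounds only up to nine moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given three moments of a r.v.\ $S$ on $\{0,\ldots,n\}$, the sharp bounds for $P(S\geq k)$ can be written with arithmetic operations, case distinctions and integer parts [Di Cecco, arXiv:1201.6387]. We determine how far this extends, for finite formulae with real algebraic constants that are valid for all $n$, $k$ and admissible moments. Such a formula exists only up to three moments. The limit becomes five if real radicals are allowed, and nine if complex radicals are allowed. Beyond these limits no formula is even asymptotically correct for a majority vote among uncorrelated jurors, however the integer parts are nested.
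\end{abstract}

\section{Introduction}

Consider a r.v.\ $S$ with values in $\{0,\ldots,n\}$, and write $R_{k,n}=P(S\geq k)$ and $\mu_i=E[S^i]$. When only $\mu_1,\ldots,\mu_m$ are known, $R_{k,n}$ ranges over an interval, whose ends we denote by $\min R_{k,n}$ and $\max R_{k,n}$. For $m=3$, Di Cecco \cite{DC12} gives both ends in closed form. His extremal distributions have at most four atoms, located by expressions such as
\begin{equation}\label{eq:dc}
i^*=\left\lfloor\frac{\mu_3-k\mu_2}{\mu_2-k\mu_1}\right\rfloor .
\end{equation}
We ask for which $m$ a result of this kind is possible. By a closed formula we mean a single finite expression, the same for all $n$, built from real algebraic constants, arithmetic operations, case distinctions, integer parts and, possibly, roots. The answer (Theorem \ref{thm:main}) is the following.
\begin{center}
\begin{tabular}{lc}
roots allowed & a closed formula exists if and only if\\ \hline
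none & $m\leq3$\\
real radicals & $m\leq5$\\
real and complex radicals & $m\leq9$\\
radicals and roots of equations of degree $\leq d$ \ ($d\geq4$) & $m\leq 2d+1$
\end{tabular}
\end{center}
Our contribution is the ``only if'' part; the other direction is included to show that the thresholds are exact. Transcendental constants and functions are not covered.

The obstruction already occurs in the setting of Condorcet's Jury Theorem. View $S$ as the number of correct votes among $n$ exchangeable jurors, each correct with probability $p$, and take $k=(n+1)/2$. Suppose that the correlations of orders $2,\ldots,m$ vanish. This means that $\mu_1,\ldots,\mu_m$ are the moments of a binomial distribution, or that the votes are $m$--wise independent, as in \cite{BGP}. For $m$ beyond the thresholds above, every closed formula fails on a sequence of such juries, with an error that does not tend to zero.

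Closed formulae for one and two moments are given in \cite{ZK} and \cite{DC11}. Boros and Pr\'ekopa \cite{BP} obtain formulae for up to three moments by linear programming, and also treat the upper bound for four moments in the special case $k=1$. Pr\'ekopa \cite{Pr} describes the shape of the optimal supports for every $m$. For the related question of which moments are realizable on the nonnegative integers, Infusino, Kuna, Lebowitz and Speer \cite{IKLS} give explicit conditions up to five moments and a recursive procedure in general. On the negative side, Li, Han, Jiang and Gao \cite{LHJG} exclude formulae in nested square roots for a continuous four--moment bound, by exhibiting values of algebraic degree six.

An argument like the last one cannot work directly here, because for rational moments the discrete bounds are rational. Their limits as $n\to\infty$ may be complicated algebraic numbers, but one has to show that integer parts cannot produce such limits. Lower bounds for arithmetic with integer parts, and without roots, are due to Babai, Just and Meyer auf der Heide \cite{BJM} and to Mansour, Schieber and Tiwari \cite{MST}, who restrict the input to a family on which the integer parts become polynomials. With roots, one must control the fractional parts of expressions like $t^{3/2}/(t\sqrt2-\lfloor t\sqrt2\rfloor)$ at integers $t$, nested to any depth. These lie outside the generalized polynomials studied by Bergelson and Leibman \cite{BL}, and most of our work goes into handling them.

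Section \ref{sec:arith} describes the possible limits of a closed formula. Section \ref{sec:main} applies this description to the bounds for $R_{k,n}$.

\section{Some Arithmetic}\label{sec:arith}

A \emph{closed formula} is a finite tree of instructions, without loops, acting on real inputs and on finitely many real algebraic constants. An instruction applies $+,-,\times,\div$ or $\lfloor\cdot\rfloor$ to numbers already obtained, or branches on the sign of one of them, or applies an allowed \emph{root operation}. Each leaf outputs one of the numbers obtained. There are three kinds of root operation, and to each we attach a kind of extension of a field $F\subset\R$.
\begin{itemize}
\item A \emph{real radical} maps $x>0$ to $x^{1/r}$, for a fixed $r$ which we may take to be prime. The extensions are $F(x^{1/r})$ with $0<x\in F$.
\item A \emph{complex radical} maps $(x,y)$ to the real and imaginary parts of the principal $r$--th root of $x+y\sqrt{-1}$, for a fixed $r$. The extensions are $F(\mathrm{Re}\,\zeta,\mathrm{Im}\,\zeta)$ with $\zeta^r\in F(\sqrt{-1})$.
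\item A \emph{root of degree $\leq d$} maps the coefficients of a nonzero polynomial of degree $\leq d$ to its $i$--th smallest real root, for a fixed $i$, or to $0$ if there is no such root. The extensions are all the real extensions of degree $\leq d$.
\end{itemize}
The following theorem, proved in Appendix A, says that in the limit an integer part can do no more than adjoin a transcendental number.

\begin{thm}\label{thm:limit}
Let $\Phi$ be a closed formula with one input, defined at all large integers $t$, and suppose that $\Phi(t)\to\beta\in\R$ along the integers. Then there are fields $F_0\subset F_1\subset\cdots\subset F_l\subset\R$, with $\beta\in F_l$, such that $F_0$ is generated by the constants of $\Phi$, and each $F_{i+1}/F_i$ is either a simple transcendental extension or an extension attached to a root operation of $\Phi$.
\end{thm}

For instance, $\lfloor t\sqrt[3]{2}\rfloor$ cannot be written in terms of $t$ with rational constants, square roots and integer parts.

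The idea is to treat each new fractional part as a variable $\theta_i$, which stays near a generic value $\xi_i$. Fix algebraically independent numbers $\xi_1,\xi_2,\ldots\in(0,1)$ with the following property.
\begin{itemize}
\item[(L)] If the entries of $x\in\R^r$ are algebraic over $\Q(\xi_1,\xi_2,\ldots)$, there is $C$ such that every $\nu\in\mathbb{Z}^r$ satisfies $\nu\cdot x=0$ or $|\nu\cdot x|\geq(2|\nu|)^{-C}$.
\end{itemize}
Here $|\nu|=\max|\nu_i|$. Almost every sequence will do. Indeed, a nonzero integer polynomial of degree $\leq D$ has modulus less than $\varepsilon$ on a subset of $[0,1]^j$ of measure at most $C\varepsilon^c$, where $C,c>0$ depend only on $j$ and $D$. By the Borel--Cantelli lemma, almost surely all these polynomials have modulus at $(\xi_1,\ldots,\xi_j)$ at least a fixed negative power of twice their height. To deduce (L), scale $x$ so that its entries are integral over $\mathbb{Z}[\xi_1,\ldots,\xi_j]$, and apply this bound to the norm of $\nu\cdot x$, whose conjugates are $O(|\nu|)$.

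For a given $j\geq0$, write $\theta=(\theta_1,\ldots,\theta_j)$ and $\xi=(\xi_1,\ldots,\xi_j)$. Let $K_j$ be the set of germs, at $(t,\theta)=(+\infty,\xi)$, of the functions
\[
A=t^{E}G(t^{-1/b},\theta)=\sum_e g_e(\theta)\,t^e ,
\]
where $E\in\Q$, $b$ is a positive integer, $G$ is real analytic near $(0,\xi)$, and every $g_e$ is algebraic over $\Q(\theta)$. Let $\cB_j$ be the set of bounded elements of $K_j$, that is, those with no positive exponent.

The map $g\mapsto g(\xi)$ identifies the possible coefficients with the real closure of $\Q(\xi)$. It is injective because the $\xi_i$ are algebraically independent, and onto by the implicit function theorem. So $K_j$ is a valued field with divisible value group and real closed residue field. It is henselian, again by the implicit function theorem, and hence it is real closed. At all points near $(+\infty,\xi)$, a nonzero element of $K_j$ has the sign of its leading coefficient at $\xi$.

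The next theorem, proved in Appendix B, shows that the variables $\theta_i$ can be realized as true fractional parts.

\begin{thm}\label{thm:dense}
For $i=1,\ldots,j$, let $a_i\in K_{i-1}$ and $z_i=a_i-\theta_i$. Put $\cZ_i=\Q[t,z_1,\ldots,z_i]$, and suppose that $a_i\notin\cZ_{i-1}+\cB_{i-1}$ for every $i$. Then, for each positive integer $M$, there is a sequence of real points $(t,\theta)\to(+\infty,\xi)$ at which $t,z_1,\ldots,z_j$ are all integer multiples of $M$.
\end{thm}

\begin{rem}
Adjoining $a-\theta$, with $\theta$ transcendental, as a formal integer part of $a$ is a device from the model theory of weak arithmetic \cite{Wi,BO}. Raffer \cite{Ra} asks when such formal integer parts can be matched by true integers, and uses \cite{BL} to treat a class of cases in which the $a_i$ are polynomials.
\end{rem}

\section{The main result}\label{sec:main}

For $\kappa\in(0,1)$ and an integer $t\geq1$, the \emph{jury} $J^{\pm}(\kappa,t)$ is the input
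\[
n=(2t+1)^2,\qquad k=\frac{n+1}{2},\qquad \mu_i=E\big[\mathrm{Bin}(n,p)^i\big]\quad(1\leq i\leq m),\qquad\text{where } p=\frac12\pm\frac{\kappa}{2\sqrt n}.
\]

\begin{thm}\label{thm:main}
Fix one of the following sets of root operations, and the corresponding $m_0$:
\[
\left\{
\begin{array}{lll}
\textbf{1)} & \text{none}, & m_0=3;\\
\textbf{2)} & \text{real radicals}, & m_0=5;\\
\textbf{3)} & \text{real and complex radicals}, & m_0=9;\\
\textbf{4)} & \text{these radicals and roots of degree $\leq d$, where $d\geq4$}, & m_0=2d+1.
\end{array}\right.
\]
If $1\leq m\leq m_0$, there are closed formulae with these operations that give $\max R_{k,n}$ and $\min R_{k,n}$ for all $n$, $k$ and admissible $\mu_1,\ldots,\mu_m$.

If $m>m_0$, then for every closed formula $\Phi(n,k,\mu_1,\ldots,\mu_m)$ with these operations there is a rational $\kappa\in(0,1)$ such that, on the juries $J^-(\kappa,t)$, either $\Phi$ is undefined for infinitely many $t$, or
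\[
\limsup_{t\to\infty}\,|\Phi-\max R_{k,n}|>0 .
\]
The same holds for $\min R_{k,n}$ on the juries $J^+(\kappa,t)$.
\end{thm}

Passing from $S$ to $n-S$ exchanges the two bounds and the two families of juries, so we only consider the maximum. Throughout this section $s=\lfloor m/2\rfloor$.

\subsection{Point location}

We first show that roots of degree $\leq s$ suffice. This gives the first half of Theorem \ref{thm:main}, since equations of degree $1$, $2$, and $3$ or $4$ are solved by division, by square roots, and by complex radicals respectively. The shape of the support is due to Pr\'ekopa \cite{Pr}, and the idea of finding it one pair at a time is from \cite{IKLS}.

Given a set $T\subset\{0,\ldots,n\}$ of at most $m+1$ points, a Vandermonde system decides whether $T$ carries a distribution with the given moments, and yields its $R_{k,n}$. So it is enough to list a number of sets, bounded in terms of $m$, one of which carries a maximizer. We may assume $n>m$. Put $\omega_T(x)=\prod_{i\in T}(x-i)$.

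The admissible moments form a cyclic polytope with vertices $v_i=(i,i^2,\ldots,i^m)$. It is the union of the pyramids with apex $v_k$ over the facets not containing $v_k$. Hence some r.v.\ $S^+$ with the given moments is carried by $V\cup\{k\}$, where $|V|=m$, $k\notin V$, and $\omega_V$ has constant sign on $\{0,\ldots,n\}\setminus V$. This sign is $(-1)^u$, where $u$ counts the points of $V$ greater than $k$. It also follows that $V$ is a disjoint union of a subset of $\{0,n\}$ and of at most $s$ pairs $\{a,a+1\}$.

To see that $S^+$ is a maximizer, let $\chi$ be the indicator of $[k,\infty)$, and let $Q$, of degree $\leq m$, interpolate $\chi$ on $V\cup\{k\}$. At any other $x\in\{0,\ldots,n\}$ we have $\chi(x)-Q(x)=c\,(x-k)\,\omega_V(x)$, where $c$ is the coefficient of degree $m+1$ of the polynomial $G$ interpolating $\chi$ on $V\cup\{k,x\}$. Suppose that $b$ of these $m+2$ nodes are $\geq k$. If $b=m+2$, then $c=0$. Otherwise Rolle's theorem gives $m$ zeros of $G'$, and $G'$ is positive at a point with exactly $b-1$ of them on its right; so $c$ has sign $(-1)^{b-1}$. Since $b=u+2$ for $x>k$ and $b=u+1$ for $x<k$, we get $\chi(x)\leq Q(x)$. Thus $R_{k,n}\leq E[Q(S)]=P(S^+\geq k)$.

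Now suppose that we know the part $T$ of $V\cup\{k\}$ which remains when $r\geq1$ of the pairs are removed, so that $|T|+2r=m+1$. From the moments we can compute a nonzero polynomial $q$ of degree $\leq r$ with
\[
E[\omega_T(S)\,q(S)\,S^i]=0,\qquad i=0,\ldots,r-1 .
\]
Suppose that $q$ has no root in $[a,a+1]$ for any missing pair. Then the signed measure $\omega_T(x)q(x)P(S^+=x)$ does not change sign within a pair, so it has at most $r-1$ sign changes. As it annihilates the polynomials of degree $<r$, it is zero, and $T$ already carries $S^+$. In the opposite case, some missing pair has $a\in\{\lfloor y\rfloor-1,\lfloor y\rfloor\}$ for a real root $y$ of $q$. Starting from $\{k\}$ together with each subset of $\{0,n\}$ of the right parity, and trying all the possibilities at each stage, we obtain the required list. For $m=3$ and $T=\{0,k\}$, the number $\lfloor y\rfloor$ is \eqref{eq:dc}.

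\subsection{The extremal distributions of a large jury}

From now on $s\geq2$. Let $H_j$ be the monic Hermite polynomials, so that $H_{j+1}=yH_j-jH_{j-1}$ and $H_j'=jH_{j-1}$. Put
\[
f=\frac{H_{s+1}}{H_s}=y-\frac{H_s'}{H_s},\qquad\qquad w(y)=\Big(\sum_{j=0}^s\frac{H_j(y)^2}{j!}\Big)^{-1}.
\]
The zeros of $H_s$ cut the line into $s+1$ intervals, and on each of them $f$ increases from $-\infty$ to $+\infty$. So, for $\kappa\in(0,1)$ with $H_s(\kappa)\neq0$, the equation $f(y)=f(\kappa)$ has $s+1$ real solutions $y_0=\kappa,y_1,\ldots,y_s$. The zeros of $H_s$ are symmetric and the largest is at least $1$, so $\kappa$ is neither the least nor the greatest solution. Define
\begin{equation}\label{eq:B}
\beta(\kappa)=w(\kappa)+\sum_{i\in I}w(y_i),\qquad I=\{i:y_i>\kappa\},\qquad\emptyset\neq I\subsetneq\{1,\ldots,s\}.
\end{equation}
We use two classical facts behind the Chebyshev--Markov--Stieltjes inequalities \cite[Ch.~1--2]{Ak}. The distribution $\pi$ with mass $w(y_i)$ at $y_i$, $0\leq i\leq s$, has the standard normal moments up to order $2s$. Also, some polynomial $Q$ of degree $\leq2s$ majorizes the indicator of $[\kappa,\infty)$ on $\R$, with equality at every $y_i$.

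\begin{thm}\label{thm:jury}
On the juries $J^-(\kappa,t)$, $\max R_{k,n}\to\beta(\kappa)$ as $t\to\infty$.
\end{thm}

\begin{proof}
Let $X=\kappa+2(S-k)/\sqrt n$, so that $R_{k,n}=P(X\geq\kappa)$. The r.v.\ $X$ lives on a grid containing $\kappa$, whose mesh tends to $0$ and whose ends tend to $\pm\infty$. Its first $m$ moments are prescribed and tend to the standard normal ones. Hence $R_{k,n}\leq E[Q(X)]\to\int Q\,d\pi=\beta(\kappa)$.

Conversely, fix $\varepsilon\in(0,1)$ and let $\sigma$ be the Gauss--Hermite distribution with $m+1$ atoms. The mixture $(1-\varepsilon)\pi+\varepsilon\sigma$ has normal moments up to order $2s$. If $m=2s+1$, correct its $m$--th moment by adding an atom of mass $O(\Lambda^{-m})$ at $\Lambda$ or $-\Lambda$; the moments of orders $0,\ldots,m-1$ change by $O(1/\Lambda)$. Move every atom to the nearest grid point. For fixed $\Lambda$, the moments of orders $0,\ldots,m$ now differ from the prescribed ones by $O(1/\Lambda)+o(1)$. Remove these errors by changing the $m+1$ masses coming from $\varepsilon\sigma$. The Vandermonde matrix involved has a bounded inverse, so the masses stay positive if $\Lambda$, and then $t$, are large. The resulting distribution has $P(X\geq\kappa)\geq(1-\varepsilon)\beta(\kappa)$.
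\end{proof}

\subsection{The Galois group of the atoms}

Let $\mathfrak S_s$ and $\mathfrak A_s$ denote the symmetric and alternating groups.

\begin{thm}\label{thm:galois}
For every number field $F_0\subset\R$ there is a rational $\kappa\in(0,1)$, with $H_s(\kappa)\neq0$, such that $F_0(y_1,\ldots,y_s)$ has Galois group $\mathfrak S_s$ over $F_0$, and $w(y_1),\ldots,w(y_s)$ are distinct.
\end{thm}

\begin{proof}
The two Hermite identities give $f'=s+1-yf+f^2$. At a zero of $f'$ we therefore have
\[
f\neq0,\qquad y=\frac{s+1+f^2}{f},\qquad f''=-f\neq0 .
\]
So the critical points are simple and have distinct critical values. The poles of $f$, including $\infty$, are simple. The monodromy group of $f$ is thus transitive and generated by transpositions, so it is $\mathfrak S_{s+1}$. This is the Galois group of $H_{s+1}-\lambda H_s$ over $\C(\lambda)$. Adjoining one root $\kappa$, we see that
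\[
\frac{H_{s+1}(y)H_s(\kappa)-H_s(y)H_{s+1}(\kappa)}{y-\kappa}
\]
has group $\mathfrak S_s$ over $\C(\kappa)$, and so over $F_0(\kappa)$, when $\kappa$ is an indeterminate.

As $\lambda\to\infty$, one root of $H_{s+1}-\lambda H_s$ tends to infinity and its weight $w$ tends to $0$, while the other weights have positive limits. So the $s+1$ weights are not all equal as algebraic functions. By double transitivity no two are equal, and only finitely many values of $\kappa$ give a coincidence. Finally, by Hilbert's irreducibility theorem over $F_0$, with rational integer specializations \cite[Ch.~12--13]{FJ}, the group is still $\mathfrak S_s$ at $\kappa=1/b$ for infinitely many positive integers $b$.
\end{proof}

We can now prove the second half of Theorem \ref{thm:main}. Let $F_0$ be generated by the constants of $\Phi$, take $\kappa$ from Theorem \ref{thm:galois}, and put $L=F_0(y_1,\ldots,y_s)\subset\R$. The entries of $J^-(\kappa,t)$ lie in $\Q(t)$, so $\Phi$ becomes a closed formula in $t$. If the assertion fails, this formula tends to $\beta(\kappa)$, and Theorem \ref{thm:limit} gives a tower with $\beta(\kappa)\in F_l$.

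Let $G_i=\mathrm{Gal}(LF_i/F_i)\subset\mathfrak S_s$. Let $\Gamma=\mathfrak A_s$ if $s\geq3$, and $\Gamma=\mathfrak S_2$ if $s=2$. We check that the inclusion $\Gamma\subset G_i$ survives each step of the tower.
\begin{itemize}
\item A transcendental step does not change $G_i$.
\item Real radicals occur only if $s\geq3$. A square root gives $[G_i:G_{i+1}]\leq2$, and $\mathfrak A_s$ has no subgroup of index $2$. For an odd prime $r$, the degree of $F_{i+1}=F_i(x^{1/r})$ is $1$ or $r$. The group can change only if the degree is $r$ and $F_{i+1}\subset LF_i$. This is impossible, as $LF_i$ is real and normal over $F_i$.
\item Complex radicals occur only if $s\geq5$. Then $F_{i+1}$ lies in a solvable Galois extension of $F_i$, so $G_{i+1}$ contains a normal subgroup of $G_i$ with solvable quotient. That subgroup contains the perfect group $\mathfrak A_s$.
\item Roots of degree $\leq d$ occur only if $s>d\geq4$. Then $[G_i:G_{i+1}]<s$, and $\mathfrak A_s$ has no proper subgroup of index less than $s$.
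\end{itemize}
Hence $\Gamma$ fixes $\beta(\kappa)$. But $\Gamma$ is transitive on the subsets of $\{1,\ldots,s\}$ of a given size. So it maps the set $I$ of \eqref{eq:B} to a set obtained from $I$ by exchanging one element, and two of the weights must be equal. This contradiction proves Theorem \ref{thm:main}.

As an example, take $m=4$ and $\kappa=1/2$. The other two atoms are $(2\pm\sqrt{37})/3$, and
\[
\beta(1/2)=\frac{81}{98}-\frac{41}{49\sqrt{37}}\approx0.689 .
\]
So a large jury of $4$--wise independent members, with $p=\frac12+\frac1{4\sqrt n}$, can be right with probability as low as about $0.311$. No formula with rational constants and the operations of \cite{DC12} converges to this value.

\section*{Appendix A: Proof of Theorem \ref{thm:limit}}

We run $\Phi$ formally on the input $t\in K_0$, building along the way a sequence $a_1,a_2,\ldots$ as in Theorem \ref{thm:dense}. Suppose that $a_1,\ldots,a_j$ have been defined, and that all values so far lie in $K_j$. By the Tarski--Seidenberg theorem, the domain and the graph of each operation other than $\lfloor\cdot\rfloor$ are described by the signs of finitely many integer polynomials. So these operations and the sign tests make sense in the real closed field $K_j$. If an operation is undefined, we stop. For the integer part of $a\in K_j$ there are two cases.
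\begin{itemize}
\item If $a\in\cZ_j+\cB_j$, write $a=P+b$, where $b\in\cB_j$ and $P$ is a rational polynomial in $t,z_1,\ldots,z_j$ without constant term. There is an integer $c$ with $c\leq b<c+1$ in $K_j$. We return $P+c$.
\item Otherwise we put $a_{j+1}=a$, return $z_{j+1}=a-\theta_{j+1}$, and continue in $K_{j+1}$.
\end{itemize}
Let $M$ be a common denominator for the polynomials $P$ that were used, and take the sequence of points given by Theorem \ref{thm:dense}. At these points every $z_i$ and every $P$ is an integer. Far enough along the sequence, $0<\theta_i<1$, and the finitely many sign conditions met in the formal run hold numerically. By induction on the instructions, the true run on the integer $t$ is then the formal run evaluated at $(t,\theta)$. In particular the formal run meets no undefined operation. Its output $\sum g_e(\theta)t^e$ tends to $\beta$ along the sequence, so it has no positive exponent and $\beta=g_0(\xi)$.

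It remains to build the tower. At each stage we keep a field $F$ containing $\xi_1,\ldots,\xi_j$ and the values at $\xi$ of all coefficients of all series obtained so far. We start with $F_0$. Arithmetic operations and integer parts of the first type require no change. An integer part of the second type adjoins $\xi_{j+1}$, which is transcendental over $F$. An $r$--th root of $ct^e(1+\cdots)$ has the form $\zeta t^{e/r}(1+\cdots)^{1/r}$ with $\zeta^r=c$; by the binomial series, a real or complex radical requires only an extension attached to it.

Finally, let $F'$ be generated over $F$ by the coefficients of a root of a nonzero polynomial of degree $\leq d$. It is algebraic over $F$. Distinct $F$--embeddings of $F'$ in $\C$, applied coefficientwise, give distinct formal Puiseux roots of the same polynomial. Hence $[F':F]\leq d$. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:dense}}

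Dividing $t$, $\theta_i$, $\xi_i$ and $a_i$ by $M$, we may assume $M=1$. We construct nested arithmetic progressions of values of $t$, on the $j$--th of which $z_1,\ldots,z_j$ are integer polynomials. Passing to progressions to simplify a polynomial phase is a standard technique (see, e.g., \cite{Go}). Here we must also keep all the functions needed at later stages equidistributed modulo one. In this appendix $k$ is just an index.

\subsection*{Independent polynomials}

We work in an ultrapower of $\R$, and of $\C$, by a free ultrafilter on $\mathbb N$, and we choose an infinite positive integer $N$. All functions are internal, and \emph{fixed} means standard. Integers may be nonstandard, but polynomials have fixed degree and lists have fixed length. A number $x$ is
\begin{itemize}
\item \emph{large} if $|x|\geq N^c$, and \emph{small} if $|x|\leq N^{-c}$, for some fixed $c>0$;
\item \emph{slight} if it is not large, and \emph{moderate} if $|x|\leq N^C$ for some fixed $C$.
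\end{itemize}
A \emph{slight combination} of a list $f=(f_1,\ldots,f_r)$ is $\nu\cdot f$, where $\nu\neq0$ is a vector of slight integers. By (L), a slight combination of fixed real numbers algebraic over $\Q(\xi)$ is either zero or not small.

Let $H>0$ be large and moderate. A real function $g$ on $[0,H]$ is \emph{$H$--trivial} if $qg-P$ is slight on $[0,H]$, for some slight integer $q\neq0$ and some polynomial $P$ with integer coefficients. Trivial functions are closed under fixed rational combinations and under slight combinations. A list is \emph{$H$--independent} if none of its slight combinations is $H$--trivial.

Let $\|x\|$ be the distance from $x$ to the nearest integer. For a polynomial $g=\sum c_ih^i$, put $\|g\|_H=\max_{i\geq1}H^i\|c_i\|$. In fixed degree, the supremum of $|g|$ on $[0,H]$ is comparable to $\max_i H^i|c_i|$. So $g$ is trivial if and only if $\|qg\|_H$ is slight for some slight integer $q\neq0$. Taking a minimizing $\nu$, we see that a list $f$ of polynomials is independent if and only if, for some fixed $c>0$,
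\begin{equation}\label{eq:ind}
|\nu|+\|\nu\cdot f\|_H\geq N^c\qquad\text{for all integer vectors }\nu\neq0 .
\end{equation}

\begin{lem}\label{lem:stab}
Let $f$ be an $H$--independent list of polynomials, and let $\varepsilon>0$ be fixed and sufficiently near $0$. If $h_0,q$ are integers with $|h_0|\leq H$ and $1\leq q\leq N^\varepsilon$, and if $HN^{-\varepsilon}\leq H'\leq H$, then the list $u\mapsto f(h_0+qu)$ is $H'$--independent.
\end{lem}

\begin{proof}
Let $D$ bound the degrees. If the assertion fails, $\nu\cdot f(h_0+qu)-P(u)$ is slight on $[0,H']$ for a slight $\nu\neq0$ and an integer polynomial $P$, which we can take of degree $\leq D$. Then $q^DP((h-h_0)/q)$ is an integer polynomial in $h$, and on $[0,H]$ it differs from $q^D\nu\cdot f(h)$ by at most a slight multiple of $N^{2D\varepsilon}$. This contradicts \eqref{eq:ind} if $2D\varepsilon<c$.
\end{proof}

\begin{lem}\label{lem:weyl}
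Let $f$ be an $H$--independent list of polynomials. There is a fixed $c>0$ such that, for any reals $\beta_k$, some integer $h\in[1,H]$ satisfies $\|f_k(h)-\beta_k\|\leq N^{-c}$ for all $k$.
\end{lem}

\begin{proof}
We use Weyl's inequality in the following form \cite[Prop.~4.3]{GT}. If $g$ has degree $\leq D$ and the mean of $\exp(2\pi\sqrt{-1}\,g(h))$ over the integers of $[1,H]$ has modulus at least $\delta\in(0,1/2)$, then $\|qg\|_H\leq\delta^{-C}$ for some integer $1\leq q\leq\delta^{-C}$, where $C$ depends only on $D$. By \eqref{eq:ind}, there is thus a fixed $c'>0$ such that these means have modulus at most $N^{-c'}$ for all $g=\nu\cdot f$ with $0<|\nu|\leq N^{c'}$. By the Erd\H{o}s--Tur\'an--Koksma inequality, the points $f(h)$ modulo one have discrepancy $O(N^{-c'}(\log N)^r)$, which is small.
\end{proof}

\begin{lem}\label{lem:spec}
Let $F=(F_1,\ldots,F_r)$ be polynomials in $(x,h)$. Suppose that no slight $\nu\neq0$ makes $\nu\cdot F(x,\cdot)$ $H$--trivial for all fixed integers $x\geq0$. Then, for every fixed $\varepsilon>0$, the list $F(x,\cdot)$ is $H$--independent for some integer $x\in[0,N^\varepsilon]$.
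\end{lem}

\begin{proof}
Assume $r\geq1$ and write $F=\sum_{i\leq D}F^{(i)}(h)x^i$. By hypothesis there is a fixed $c>0$ with $|\nu|+\max_i\|\nu\cdot F^{(i)}\|_H\geq N^c$ for all $\nu\neq0$. We may decrease $\varepsilon$. If the conclusion fails, each integer $x\in[0,N^\varepsilon]$ has a $\nu\neq0$ with $|\nu|+\|\nu\cdot F(x,\cdot)\|_H\leq N^{\varepsilon/(2r)}$. There are at most $3^rN^{\varepsilon/2}$ such vectors, so one of them serves $D+1$ values of $x$. Let $\Delta$ be the Vandermonde determinant of these values. By Cramer's rule, each $\Delta\nu\cdot F^{(i)}$ is an integer combination of the $D+1$ polynomials $\nu\cdot F(x,\cdot)$. The coefficients and $\Delta$ have modulus at most $N^{C\varepsilon}$, where $C$ depends only on $D$. For $\varepsilon$ near $0$, the vector $\Delta\nu$ gives a contradiction.
\end{proof}

When checking the hypothesis of Lemma \ref{lem:spec}, we use the fact that a polynomial in $x$ which is trivial at all fixed integers $x\geq0$ has trivial coefficients, by interpolation.

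\subsection*{Tracks}

A \emph{track} of level $j$ and length $H$ is a map $h\mapsto(t(h),\theta_1(h),\ldots,\theta_j(h))$, holomorphic on a disc $|h|\leq\rho H$ with $H,\rho$ large and moderate, and real for real $h$, such that
\begin{itemize}
\item $t(h)/N-1$ and all $\theta_i(h)-\xi_i$ are small on the disc;
\item $t,z_1,\ldots,z_j$ are polynomials in $h$ with integer coefficients.
\end{itemize}
On a track, each $A\in K_j$ becomes a holomorphic function of $h$, moderate on the disc. By Cauchy's estimates, for any fixed $C$ it is within $N^{-C}$ of a Taylor polynomial of fixed degree on $|h|\leq\rho^{1/2}H$. The elements of $\cZ_j+\cB_j$ are $H$--trivial. In the other direction, the criterion for polynomials gives the following test.
\begin{itemize}
\item[(T)] If a slight combination of elements of $K_j$ has a Taylor coefficient $c_i$, with $i\geq1$ fixed, such that $c_i$ is small and $H^ic_i$ is large, then it is not $H$--trivial.
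\end{itemize}

\begin{lem}\label{lem:track}
Under the hypotheses of Theorem \ref{thm:dense}, let $A_1,\ldots,A_r\in K_j$, $r\geq0$, be linearly independent over $\Q$ modulo $\cZ_j+\cB_j$. Then there is a track of level $j$, of some length $H$, on which they are $H$--independent.
\end{lem}

Theorem \ref{thm:dense} follows by taking $r=0$ and $h=0$, and transferring to the standard reals. We prove Lemma \ref{lem:track} by induction on $j$.

\medskip\noindent\textbf{Level $0$.}
Fix an integer $i\geq1$ greater than all exponents in the $A_k$. Fix $\varepsilon\in(0,1)$ with $i\varepsilon$ less than all their positive exponents. Take $t=N+h$, $H=N^{1-\varepsilon}$ and $\rho=N^{\varepsilon/2}$. Consider a slight combination $\nu\cdot A=\sum c_et^e$.

If $c_e\neq0$ for some non--integer $e>0$, take the greatest such $e$. Then $c_e$ is slight and, by (L), not small. The $i$--th Taylor coefficient is $c_e\binom{e}{i}N^{e-i}(1+\sm)$, and (T) applies.

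Otherwise $\nu\cdot A$ is a polynomial in $t$ plus a slight function. By linear independence and transfer, some $c_e$ with $e\geq1$ is not a quotient of integers; take the greatest such $e$. The higher coefficients have a fixed common denominator, because the rationals in a finitely generated subgroup of $\R$ have bounded denominators. If $\nu\cdot A$ were trivial, we could take the multiplier $q$ divisible by this denominator, and $H^e\|qc_e\|$ would be slight. But $\|qc_e\|$ is not small, by (L).

\medskip\noindent\textbf{A normal form at level $j\geq1$.}
Write $y=\theta_j$, $a=a_j$, $z=a-y$, and
\[
\cY=\cZ_{j-1}+\Q a+\cB_{j-1}\subset K_{j-1}.
\]
We may apply an invertible rational matrix to the list $A$, and add elements of $\cZ_j+\cB_j$ to its members. So we may assume that $A_1,\ldots,A_p\in K_{j-1}[y]$, and that $A_{p+1},\ldots,A_r$ are linearly independent modulo $K_{j-1}[y]+\cB_j$. We may also assume:
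\begin{itemize}
\item[(N)] for each $d$, the leading coefficients of those $A_k$, $k\leq p$, that have degree $d$ in $y$ are linearly independent over $\Q$ modulo $\cY$.
\end{itemize}
Indeed, suppose that a nontrivial combination of them has $y^d$--coefficient $P+\lambda a+b$, with $P\in\cZ_{j-1}$, $\lambda\in\Q$ and $b\in\cB_{j-1}$. Subtracting
\[
(-1)^d\Big(Pz^d+\lambda\,\frac{z^{d+1}-(-y)^{d+1}}{d+1}\Big)+by^d\ \in\ \cZ_j+\cB_j
\]
leaves a polynomial of degree less than $d$, which is nonzero by linear independence. Use it in place of one of the $A_k$ involved. The sum of the degrees decreases, so the process stops.

Let $\psi_1,\ldots,\psi_v$ be a basis, modulo $\cY$, of the span of all the leading coefficients. Since $a\notin\cZ_{j-1}+\cB_{j-1}$, the list $a,\psi_1,\ldots,\psi_v$ is linearly independent modulo $\cZ_{j-1}+\cB_{j-1}$. By induction it is $H$--independent on a track of level $j-1$. Let $f=(f_0,\ldots,f_v)$ be Taylor polynomials of these functions, of degree $\leq D$ with $D\geq2$, accurate to $1/N$ on $|h|\leq2H$.

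\medskip\noindent\textbf{Step 1: a point with independent slopes.}
Take $c$ as in \eqref{eq:ind} for $f$. Fix $\varepsilon>0$ such that $D\varepsilon<c$ and $B=\lfloor HN^{-\varepsilon}\rfloor$ is large. We apply Lemma \ref{lem:spec} to $F_k(x,h)=h\,f_k'(x+Bx^D)$.

Suppose that its hypothesis fails for $\nu$, and write $\nu\cdot f=\sum\varphi_ih^i$. For $0\leq b<i\leq D$ the exponents $i-1-b+Db$ are distinct, and the corresponding coefficient of $\nu\cdot F$, as a polynomial in $x$, is $i\binom{i-1}{b}\varphi_iB^bh$. These coefficients are trivial. So, after multiplying $\nu$ by a slight integer, all the numbers $H\|\varphi_iB^b\|$ are slight. Then $B\|\varphi_iB^b\|$ is small, and so it equals $\|\varphi_iB^{b+1}\|$. Hence $HB^{i-1}\|\varphi_i\|$ is slight for each $i\geq1$. This gives $\|\nu\cdot f\|_H\leq N^{D\varepsilon}$, contrary to \eqref{eq:ind}.

Taking $x\leq N^{\varepsilon/(2D)}$ from Lemma \ref{lem:spec}, we obtain an integer $h_0=x+Bx^D\in[0,H]$ such that the linear polynomials $f_k'(h_0)h$, $0\leq k\leq v$, are $H$--independent.

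\medskip\noindent\textbf{Step 2: making $a$ linear modulo one.}
Write $f_0(h_0+h)=\sum\gamma_ih^i$. Add to the linear polynomials of Step 1 those monomials $\gamma_ih^i$, $i\geq2$, that are not trivial. The list stays independent, because these monomials have distinct degrees greater than one. For the trivial ones, choose a slight integer $q_0\geq1$ making every $H^i\|q_0\gamma_i\|$ slight.

Restrict the list to the multiples of $q_0$ in a shorter range by Lemma \ref{lem:stab}, and apply Lemma \ref{lem:weyl}. We get a fixed $c'>0$ such that, for any $\beta_0,\ldots,\beta_v$, some positive multiple $q\leq HN^{-c'}$ of $q_0$ satisfies
\[
\|qf_k'(h_0)-\beta_k\|\leq N^{-c'}\quad(0\leq k\leq v),\qquad\quad\|\gamma_iq^i\|\leq N^{-c'}\quad(2\leq i\leq D).
\]
For the trivial monomials the last bound is automatic, since $\|\gamma_iq^i\|\leq q^i\|q_0\gamma_i\|$ and $i\geq2$. We choose
\[
U=\lfloor N^{c'/(3D)}\rfloor,\qquad\beta_k=U^{-1+k/(v+1)},
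\]
and substitute $h=h_0+qu$. For complex $|u|\leq2U^2$ we have $|h|\leq2H$ and
\[
a=P(u)+\gamma+u/U+\sm,
\]
where $P$ is an integer polynomial and $\xi_j-1<\gamma\leq\xi_j$.

Consider a slight combination of $f_1,\ldots,f_v$, and let $k$ be the last index with $\nu_k\neq0$. Its coefficient of $u$ is $\nu_k\beta_k(1+\sm)$ modulo one. This number is small, and $U$ times it is large. So $\psi_1,\ldots,\psi_v$ are $U$--independent as functions of $u$. By Lemma \ref{lem:stab} they remain so if we translate $u$ by $\lfloor(\xi_j-\gamma)U\rfloor$.

After this translation we have a track of level $j-1$ and length $U$, on the disc $|u|\leq U^2$, on which the $\psi_k$ are independent and
\[
y(u):=a(u)-P(u)=\xi_j+u/U+\sm
\]
for an integer polynomial $P$. In particular $a$, and so all of $\cY$, is trivial on this track.

\medskip\noindent\textbf{Step 3: the members that are polynomial in $y$.}
For an integer $0\leq l\leq U^{1/3}$, define the \emph{$l$--th curve} by evaluating $t,\theta_1,\ldots,\theta_{j-1}$ at $lU+u$ and putting
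\begin{equation}\label{eq:curve}
\theta_j=y(lU+u)-l=\xi_j+u/U+\sm,\qquad|u|\leq U^2/2 .
\end{equation}
On it $z=P(lU+u)+l$ is an integer polynomial. For $k\leq p$, write $A_k=\sum_iA_{k,i}\,y^i$ with $A_{k,i}\in K_{j-1}$, and put
\[
G_k(l,u)=\sum_i\tilde A_{k,i}(lU+u)\,\big(\tilde y(lU+u)-l\big)^i .
\]
The tildes denote Taylor polynomials. We take them so accurate on $|u|\leq U^{3/2}$ that $G_k(l,u)$ differs by a small amount from the value of $A_k$ on the $l$--th curve, for $|u|\leq U$.

We check the hypothesis of Lemma \ref{lem:spec} for $G$. Suppose that $\nu\cdot G(l,\cdot)$ is $U$--trivial for all fixed $l\geq0$. Translation by a fixed multiple of $U$ preserves the triviality of a polynomial. So
\[
\sum_k\nu_k\sum_i\tilde A_{k,i}(u)\big(\tilde y(u)-l\big)^i
\]
is trivial for all fixed $l\geq0$. Let $d$ be the greatest degree of an $A_k$ with $\nu_k\neq0$. Taking the coefficient of $l^d$, we find that $\sum_{\deg A_k=d}\nu_kA_{k,d}$ is trivial. By (N), a fixed multiple of this sum is a slight combination of $\psi_1,\ldots,\psi_v$ plus a trivial function. This contradicts Step 2.

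So we can choose $l\leq U^{1/3}$ such that $A_1,\ldots,A_p$ are $U$--independent on the $l$--th curve. For fixed $\delta>0$ near $0$, the restriction of this curve to $|u|\leq UN^{-\delta/2}$ is a track of level $j$ and length $H'=UN^{-\delta}$. By Lemma \ref{lem:stab}, $A_1,\ldots,A_p$ are $H'$--independent on it.

\medskip\noindent\textbf{Step 4: the other members.}
It remains to treat the slight combinations $\nu\cdot A=\sum g_e(\theta)t^e$ in which $\nu_k\neq0$ for some $k>p$. Let $E>0$ bound the exponents in the $A_k$. Their coefficients with $e>0$ span a finite--dimensional space, so those elements of it that are polynomials in $y$ have degree at most some fixed $d$. Fix $i>d$ with $U^{i-d-1}\geq N^{E+1}$, and decrease $\delta$ so that $i\delta$ is less than all positive exponents in the $A_k$. These choices do not depend on $\nu$.

If $\nu$ is standard, some $g_e$ with $e>0$ is not a polynomial in $y$, since otherwise $\nu\cdot A\in K_{j-1}[y]+\cB_j$. Take the greatest such $e$. Then $\partial_y^ig_e$ is a nonzero algebraic germ, so $\partial_y^ig_e(\xi)\neq0$, while the coefficients of the greater exponents are polynomials in $y$ of degree $\leq d$. By transfer, an $e>0$ with these last two properties exists for our slight $\nu$ as well. The number $\partial_y^ig_e(\xi)$ is slight and, by (L), not small.

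We estimate the $i$--th Taylor coefficient $c_i$ of $\nu\cdot A$ in $u$. The terms with exponent greater than $e$ are polynomials in $y$. By \eqref{eq:curve} they extend holomorphically to $|u|\leq U^2/2$, where their sum is bounded by $N^{E+1}U^d$. They contribute at most $N^{E+1}U^d(U^2/2)^{-i}\leq U^{-i}$ to $|c_i|$. On a disc $|u|\leq\eta U$, with $\eta>0$ fixed, the remaining terms add up to
\[
N^e\big(g_e(\xi_1,\ldots,\xi_{j-1},\xi_j+u/U)+\sm\big).
\]
By Cauchy's estimates,
\[
c_i=N^eU^{-i}\big(\partial_y^ig_e(\xi)/i!+\sm\big).
\]
Thus $c_i$ is small, and $(H')^ic_i$ is large because $e>i\delta$. By (T), $\nu\cdot A$ is not $H'$--trivial. This completes the proof of Lemma \ref{lem:track}, and of Theorem \ref{thm:dense}. \qed

\end{document}
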